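# Dimension-free recovery of centred projection densities from grouped log-concave data

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $d$ variables is reported only as an interval of length at most $\delta$, the grouping errors in a normalized linear combination can add up to order $\delta\sqrt d$. We show that the shape of its density escapes this accumulation if the variables are jointly log-concave, with covariance eigenvalues in a fixed interval $[1/\Lambda,\Lambda]$. The cell probabilities then determine the centred density of every $k$-dimensional orthogonal projection to $L_1$ error $\delta$, up to a power of $\log(1/\delta)$. The constants depend on $k$ and $\Lambda$ but not on $d$, and the grid need not be uniform. From $n$ grouped observations, a minimum distance estimator attains the rate $n^{-2/(k+4)}+\delta$ for one centred projection, and $n^{-2/(k+4)}+\sqrt{d/n}+\delta$ for all of them at once, up to logarithmic factors. Recovering the location adds at most order $\delta^2\sqrt d$. If every variable has a bin of length comparable to $\delta$, these rates are minimax up to logarithmic factors, in the worst case over projections. The proof combines the Kannan–Lovász–Simonovits inequality with a new decoupling inequality. We make no claim of computational efficiency.

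## 1 Introduction

Surveys, registries and measuring devices often record many variables per subject, each in grouped form. The quantity of interest is frequently a combination of them, such as a total score, a principal component or a linear predictor. Its density must then be estimated from a table in which every variable carries its own grouping error.

Corrections for grouping go back to Sheppard (1898). In high dimensions, existing methods typically assume a Gaussian model (Fotakis et al., 2021; Kalavasis et al., 2026) or add random dither before the data are grouped (Dirksen et al., 2022). Kernel methods (Scott and Sheather, 1985; Blower and Kelsall, 2002) require neither, but their theory concerns a fixed number of variables.

Log-concavity offers another nonparametric route. With complete data in $k$ dimensions, the minimax $L_1$ rate is $n^{-2/(k+4)}$ up to logarithmic factors (Kur et al., 2019). For one grouped variable, Dümbgen et al. (2014) studied maximum likelihood. Danisman, Jankowski and de Souza (2026) proposed an estimator that first recovers the mean and then fits a log-concave shape. They showed that the density is not identifiable on a fixed grid, and proved consistency as the grid is refined. They left open the size of the error in terms of $\delta$, as well as non-uniform grids and multivariate data.

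Here we ask whether the grid must become finer as the number of variables grows. For the centred densities of fixed-dimensional projections of a well-conditioned log-concave vector, it need not. Up to logarithms of $1/\delta$, grouping any number of variables costs no more in the worst case than grouping one.

There are two obstacles. First, the accumulated grouping error is a discontinuous function of dependent variables, so a Poincaré inequality does not apply to it directly. Smoothing the jumps loses a power of $d$, as in the bounds of Bobkov and Götze (2010). Second, knowing that this error has size $\delta$ is not enough. An oscillation of wavelength $w$ and amplitude a small multiple of $w^2$ keeps a Gaussian density log-concave and moves mass by only about $w^3$. A displacement of size $\delta$ can therefore hide an $L_1$ error of size $\delta^{2/3}$. To reach order $\delta$, we prove that the accumulated error cannot oscillate in step with the projection.

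Section 2 gives the assumptions, the identification theorem and the decoupling inequality. Section 3 defines the estimator and bounds its risk. Section 4 gives lower bounds, and Section 5 discusses limitations. The proofs are collected in the Supplementary Material.

## 2 Assumptions and preliminary results

Fix an integer $k\ge1$ and a number $\Lambda\ge2$. Let $\mathcal F_d$ be the class of log-concave densities on $\mathbb R^d$ whose covariance eigenvalues lie in $[1/\Lambda,\Lambda]$. Let $\mathcal F_d^\circ$ be its subclass with mean zero. Throughout, $d\ge k$ and $X=(X_1,\dots,X_d)$ has density $f\in\mathcal F_d$.

For each coordinate, a locally finite set of points cuts $\mathbb R$ into bins of length at most $\delta$. Products of bins are called cells. We observe the cell counts of $n$ independent copies of $X$. Equivalently, we observe $n$ copies of $Y$, where $Y_i=X_i+\rho_i(X_i)$ is the midpoint of the bin containing $X_i$.

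Let $\mathcal P$ be the set of $k\times d$ matrices with orthonormal rows. For $P\in\mathcal P$, write $f_P$ for the density of $PX$ and $f_P^\circ$ for that of $P(X-EX)$. With $|\cdot|$ the Euclidean norm, put
$$\alpha(P)=\max_{|u|=1}\sum_{i=1}^d|(P^\top u)_i|\le\sqrt d .$$

Constants $c,C>0$ depend only on $k$ and $\Lambda$, and $a\lesssim b$ means $a\le Cb$. Given a resolution $\varepsilon$, we set $L=\log(e+1/\varepsilon)$ and write $a\lessapprox b$ for $a\le CL^Cb$.

### 2.1 Model identifiability for grouped data

Our main result measures how far apart two densities with the same table can be.

**Theorem 1.** *Suppose that $f,g\in\mathcal F_d$ give the same probability to every cell. Then, for every $P\in\mathcal P$,*
$$\|f_P^\circ-g_P^\circ\|_1\le C\delta\log^C(e+1/\delta).$$
*The same bound holds for $\|f_P-g_P\|_1$ after adding $C\delta^2\alpha(P)$. The constant $C$ does not depend on $d$, $P$ or the bins.*

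Log-concavity cannot be dropped. Take the midpoints $Y$ of a standard Gaussian vector on a uniform grid, with $\delta$ small and $d\ge4\delta^{-2}$. Add independent uniform noise on $[-\delta/4,\delta/4]$ to each coordinate. Now shift all coordinates by $\pm1/(2\sqrt d)$, using one common random sign. The table is unchanged and the covariance stays well conditioned, but the normalized sum acquires an independent term $\pm1/2$.

### 2.2 Mean recovery

The dimension enters Theorem 1 only through the mean.

**Lemma 2.** *We have $|EY_i-EX_i|\lesssim\delta^2$ for every $i$. Hence $|P(EY-EX)|\lesssim\delta^2\alpha(P)$.*

### 2.3 Decoupling the grouping errors

Let $0<\varepsilon\le1/32$ and $B=[-T,T]^k$, where $T=C_0L\ge2$. The constant $C_0$ is chosen so that every density in $\mathcal F_k^\circ$ has mass at most $\varepsilon$ outside $[-T+1,T-1]^k$.

Call coordinate $i$ *light* for $P$ if $|Pe_i|^2\le1/2$, and *heavy* otherwise. There are at most $2k$ heavy coordinates.

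**Theorem 3.** *Let $f\in\mathcal F_d$, $P\in\mathcal P$ and $S=P(X-EX)+v$ with $|v|\le1$. Let $F=\sum_{i\ \mathrm{light}}\psi_i(X_i)$, where the $\psi_i$ are Borel, $|\psi_i|\le c_i$ and $\sum c_i^2\le1$. If $\chi\in C^1(\mathbb R^k)$ is supported in $B$, with $|\chi|\le1$ and $|\nabla\chi|\le1/\varepsilon$, then*
$$|\operatorname{Cov}(\partial_j\chi(S),F)|\le CL^C,\qquad j=1,\dots,k.$$

A variance bound for $F$ would give only $C/\varepsilon$. Theorem 3 replaces this by a power of $\log(1/\varepsilon)$, with no regularity assumption on the $\psi_i$.

We apply it to the following test functions. Let $\mathcal Q$ be the family of cubes of the grid $\varepsilon\mathbb Z^k$ that meet $2B$, and set
$$M_\chi(z)=\sup_{y\ne0}\frac{|\chi(z+y)-\chi(z)-\nabla\chi(z)\cdot y|}{|y|^2}.$$
Let $\mathcal T_\varepsilon$ consist of the $C^2$ functions supported in $B$ that satisfy
$$|\chi|\le1,\qquad|\nabla\chi|\le1/\varepsilon,\qquad\sum_{Q\in\mathcal Q}\varepsilon^k\sup_QM_\chi\le1/\varepsilon. \tag{1}$$
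These functions are nearly unaffected by grouping, yet they distinguish log-concave densities.

**Lemma 4.** *If $\delta\le\varepsilon$, $f\in\mathcal F_d$, $P\in\mathcal P$, $\chi\in\mathcal T_\varepsilon$ and $|v|\le1$, then*
$$|E\chi(P(Y-EY)+v)-E\chi(P(X-EX)+v)|\lessapprox\delta.$$

**Lemma 5.** *For all $g,h\in\mathcal F_k^\circ$ there is a $\chi\in\mathcal T_\varepsilon$ with $\|h-g\|_1\lessapprox\varepsilon+|\int\chi(h-g)|$.*

## 3 Main Method

As in Danisman et al. (2026), location and shape are estimated separately. The shape is fitted by the minimum distance principle of Yatracos (1985).

Let $\mathcal P_0$ be either a single given projection or all of $\mathcal P$, and set
$$\varepsilon=\delta+n^{-2/(k+4)}+\begin{cases}0,&\mathcal P_0=\{P\},\\ \sqrt{d\log(2d)/n},&\mathcal P_0=\mathcal P.\end{cases} \tag{2}$$
If $\varepsilon>1/32$, return any member of $\mathcal F_d$. Otherwise proceed as follows.

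1. Compute the mean $\bar Y$ of the observed midpoints $Y^{(1)},\dots,Y^{(n)}$.
2. Take a smallest $\varepsilon$-net $\mathcal N\subset\mathcal F_k^\circ$ in $L_1$. For each pair in $\mathcal N$, choose a function as in Lemma 5. Call the resulting finite family $\mathcal T$.
3. Choose $\widehat g\in\mathcal F_d^\circ$ that minimizes, to within $\varepsilon$,
$$D(g)=\sup_{P\in\mathcal P_0}\max_{\chi\in\mathcal T}\Big|\int\chi g_P-\frac1n\sum_{l=1}^n\chi\big(P(Y^{(l)}-\bar Y)\big)\Big|.$$
4. Return $\widehat f=\widehat g(\,\cdot-\bar Y)$.

Searching a countable dense subclass in Step 3 makes the choice measurable. The procedure uses $n,d,\delta,k$ and $\Lambda$, and no information about the smoothness of $f$.

### 3.1 Rates of convergence

**Theorem 6.** *With $\varepsilon$ as in (2), for every $f\in\mathcal F_d$,*
$$E\sup_{P\in\mathcal P_0}\|\widehat f_P^\circ-f_P^\circ\|_1\le C\varepsilon\log^C(e+1/\varepsilon).$$
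*The same bound holds for $E\sup_{P\in\mathcal P_0}\|\widehat f_P-f_P\|_1$ after adding $C\delta^2\sup_{P\in\mathcal P_0}\alpha(P)$.*

For a single centred projection, $d$ may thus be arbitrarily large compared with $n$ and $1/\delta$.

## 4 Results on optimality

Each term in Theorem 6 is needed, up to logarithmic factors.

**Theorem 7.** *Suppose that $\delta\le c$ and that every coordinate has a bin of length at least $\delta/2$. For any estimators $(\widehat h_P)_{P\in\mathcal P}$ computed from the table,*
$$\sup_{f\in\mathcal F_d}E\sup_{P\in\mathcal P}\|\widehat h_P-f_P^\circ\|_1\gtrsim\min\{1,\ n^{-2/(k+4)}+\sqrt{d/n}+\delta\}.$$
*With $f_P$ in place of $f_P^\circ$, the term $\delta^2\sqrt d$ may be added to the sum. For a least favourable $P$ fixed in advance, both bounds hold without the term $\sqrt{d/n}$.*

The term $\delta$ in Theorem 7 comes from a density with a jump. For a smooth density of one variable, the usual binning bias has order $\delta^2$ (Scott and Sheather, 1985). With many variables, smoothness of the target does not give this improvement.

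**Theorem 8.** *Let every coordinate be grouped on $\delta\mathbb Z$, where $\delta\le c$, and let $d\ge C\delta^{-4}$ be even. There are two densities in $\mathcal F_d$ with the same cell probabilities under which the centred densities of $d^{-1/2}\sum_iX_i$ are at $L_1$ distance at least $c\delta/\log(1/\delta)$. Each derivative of these two univariate densities is bounded uniformly in $d$ and $\delta$.*

## 5 Discussion and conclusion

For well-conditioned log-concave data, location and shape respond differently to grouping. Identifying the densities of all $k$-dimensional projections with vanishing error requires $\delta=o(d^{-1/4})$ on a uniform grid. Identifying their centred versions requires only $\delta\to0$.

Several limitations remain. The constants and logarithmic powers depend on $k$, and we have not optimized them or determined whether logarithms are necessary. Particular projections may admit faster rates than the worst case. The estimator establishes what is statistically possible, but it is not a practical algorithm. We do not know whether the ordinary log-concave maximum likelihood estimator, applied to the projected midpoints, attains the same rate.

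Independence of $d$ relies on the recent proof of the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026; see also Balasubramanian and Kasiviswanathan, 2026). With the earlier bound of Klartag (2023), the same proofs give Theorems 1 and 6 with an extra factor $\log(2d)$.

# Supplementary Material

## A Known results

**(F1)** Marginals of integrable log-concave functions are log-concave (Prékopa, 1973).

**(F2)** If $m\le k+1$ and $h\in\mathcal F_m$ has mean of norm at most one, then $h(z)\le Ce^{-c|z|}$ (Kim and Samworth, 2016). Its level sets are convex, so the coarea formula bounds its total variation $\int|\nabla h|$ by $C$. In particular, $\|h(\cdot+v)-h\|_1\lesssim|v|$.

**(F3)** An isotropic log-concave density on $\mathbb R^m$ is at most $2^{8m}m^{m/2}$, and at most $1$ when $m=1$ (Lovász and Vempala, 2007).

**(F4)** Every log-concave law $\mu$ satisfies $\operatorname{Var}_\mu G\le\kappa^2E_\mu|\nabla G|^2$ for locally Lipschitz $G$, where $\kappa^2$ is a universal constant times $\|\operatorname{Cov}\mu\|_{\rm op}$ (Bizeul et al., 2026, Theorem 1.1).

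For the next two facts, let $\mu$ have density $e^{-V}$ on $\mathbb R^m$, with $V$ smooth and convex.

**(F5)** Let $g$ be bounded with $E_\mu g=0$. There are a 1-Lipschitz function $\Phi$ and a representation of $\mu$ as a mixture of probability measures, called needles, under each of which $g$ has mean zero. Each needle is a point mass or has a log-concave density on an interval of a line, along which $\Phi$ is an arclength parameter (Klartag, 2017, Theorems 1.2 and 1.5). The case $m=1$ is trivial.

**(F6)** Put $\mathcal L=\Delta-\nabla V\cdot\nabla$. The functions $\mathcal L\varphi$ with $\varphi\in C_c^\infty$ are dense among the mean-zero functions in $L_2(\mu)$ (Cordero-Erausquin et al., 2004; Barthe and Klartag, 2020). Integration by parts gives
$$E[G\mathcal L\varphi]=-E[\nabla G\cdot\nabla\varphi],\qquad E(\mathcal L\varphi)^2=E\|\nabla^2\varphi\|_{\rm HS}^2+E[\nabla\varphi^\top\nabla^2V\,\nabla\varphi].$$

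Convolving a log-concave density with a small Gaussian makes $V$ smooth with bounded Hessian. It preserves the mean, and it changes the density in $L_1$ and the covariance by arbitrarily little. We choose all constants to be valid with $\Lambda+1$ in place of $\Lambda$. We may therefore assume this smoothness in Theorem 3 and Lemmas 4 and 5. By bounded approximation, we may also take the $\psi_i$ smooth with bounded derivatives.

## B Proofs

### B.1 Integration by parts along needles

**Lemma 9.** *Let $\mu$ be as in (F5), with $\kappa$ as in (F4). Let $\ell$ be an affine function with standard deviation $\sigma>0$. If $\psi$ and $G$ are bounded $C^1$ functions with bounded derivatives, and $|\psi|\le1$, then*
$$|E[\psi'(\ell)G]|\lesssim\sigma^{-1}\big(\|G\|_{L_2(\mu)}+\kappa\|\nabla G\|_{L_2(\mu)}\big).$$

*Proof.* Rescale $\ell$ so that $\sigma=1$. Let $a$ be its first quartile and $a'$ its median. By (F3), $a'-a\ge1/4$. We bound the contribution of $\{\ell>a'\}$. The other half follows by replacing $\ell$ with $-\ell$.

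Apply (F5) to $\mathbb I_{\{\ell\le a\}}-1/4$. On each needle, $a$ is still the first quartile of $\ell$, so $\ell$ is not constant there. Parametrize the needle as $x_0+t\nu$ with $t=\ell$. Let $p$ and $s^2$ be the density and variance of $t$, and write $G(t)$ for $G(x_0+t\nu)$.

For $y>0$, a nonempty set $\{t>a':p(t)>y\}$ is a bounded interval with endpoints $t_0\le t_1$. Since $t_1-a\ge1/4$,
$$\Big|\int_{t_0}^{t_1}\psi'G\Big|\le|G(t_0)|+|G(t_1)|+\int_{t_0}^{t_1}|G'|\le\int_a^{t_1}(8|G|+3|G'|).$$
Integration over $y$ gives
$$\Big|\int_{a'}^\infty\psi'Gp\Big|\le\int_a^\infty(8|G|+3|\nu||\nabla G|)\,q,\qquad q(t)=\sup_{r>\max(t,a')}p(r). \tag{3}$$

The ratio of $p$ to its distribution function is nonincreasing, by log-concavity. The distribution function is at least $1/4$ on $(a,\infty)$, so $q\le4p$ there. Moreover, $q$ is constant on $(a,a+1/4)$, and Chebyshev's inequality puts $a$ within $2s$ of the mean of $p$. Hence
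$$\int_a^\infty q\le2\int_{a+1/8}^\infty q\le512\int(t-a)^2p\lesssim s^2.$$

Now $|\nu|^2s^2$ is the variance of $\Phi$ on the needle. Its average over needles is at most $\operatorname{Var}_\mu\Phi\le\kappa^2$. Thus the average of $|\nu|^2\int q$ is at most $C\kappa^2$. Average (3) over the needles and apply Cauchy–Schwarz, using $q\le4p$. ∎

Suppose now that $\mu$ lives on an affine subspace of $\mathbb R^d$, and take all derivatives within that subspace. Let $F=\sum\psi_i(x_i)$ with $|\psi_i|\le c_i$. Let $\sigma_i$ be the standard deviation of $x_i$, and put $H^2=\sum c_i^2/\sigma_i^2$, summing over the coordinates that occur in $F$. Apply Lemma 9 with $G=e_i\cdot\nabla\varphi$ and sum over $i$. Cauchy–Schwarz gives, for $\varphi\in C_c^\infty$,
$$|E[F\mathcal L\varphi]|\lesssim H\big(\|\nabla\varphi\|_2+\kappa\|\nabla^2\varphi\|_2\big), \tag{4}$$
where the Hessian is measured in the Hilbert–Schmidt norm.

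By (F4) and (F6), $\|\nabla\varphi\|_2\le\kappa\|\mathcal L\varphi\|_2$ and $\|\nabla^2\varphi\|_2\le\|\mathcal L\varphi\|_2$. Density of the functions $\mathcal L\varphi$ therefore yields
$$\operatorname{Var}_\mu F\lesssim H^2\|\operatorname{Cov}\mu\|_{\rm op}. \tag{5}$$
This duality step is the $H^{-1}$ method of Klartag (2009) and Barthe and Klartag (2020). By approximation, (5) holds for all log-concave densities and bounded Borel $\psi_i$.

### B.2 Conditioning on convex sets

**Lemma 10.** *Let $f\in\mathcal F_d$ and $F=\sum\psi_i(X_i)$, with $|\psi_i|\le c_i$ and $\sum c_i^2\le1$. If $A$ is convex and has probability $p>0$, then*
$$E[(F-EF)^2\mid X\in A]\lesssim\log^5(e/p).$$

*Proof.* Put $m=\lceil\log(e/p)\rceil$, and condition on any convex set $A'$ of probability at least $p$. The conditional law is log-concave. The exponential tails in (F2) bound its covariance by $Cm^2I$.

By (F3), any $m$ coordinates have conditional joint density at most $(C\sqrt m)^m$. Their entropy is thus at least $-m\log(C\sqrt m)$. It is also at most $\sum\log(\sqrt{2\pi e}\,\sigma_i)$, where the $\sigma_i$ are their conditional standard deviations. Hence fewer than $m$ coordinates have $\sigma_i<c/\sqrt m$.

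Those coordinates contribute at most $\sqrt m$ to $|F|$. Applying (5) to the others gives $\operatorname{Var}(F\mid A')\lesssim m^3$.

Enlarge $A=A_0$ through Euclidean neighbourhoods $A_j$ of probability $2^jp$, ending with $\mathbb R^d$ after $O(m)$ steps. Consecutive conditional means differ by at most $(2\operatorname{Var}(F\mid A_{j+1}))^{1/2}\lesssim m^{3/2}$. Therefore $|E[F\mid A]-EF|\lesssim m^{5/2}$, and the lemma follows. ∎

Let $S$ be as in Theorem 3. Its density is bounded, so for every $Q\in\mathcal Q$,
$$E[(F-EF)^2\mathbb I_Q(S)]\lessapprox\varepsilon^k,\qquad E[|F-EF|\,\mathbb I_Q(S)]\lessapprox\varepsilon^k. \tag{6}$$

### B.3 Layers of a log-concave density

Let $h=e^{-U}$ be a smooth density on $\mathbb R^k$ as in (F2). Consider the nonempty convex sets $\{h\ge e^j\}$ with $j\in\mathbb Z$ and $e^j\ge\varepsilon^2$. There are $O(L)$ of them, and they lie in a ball of radius $CL$.

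Let $\Omega$ be the largest of these sets, so that $h\ge\varepsilon^2$ on $\Omega$ and $h\le e\varepsilon^2$ outside it. Let $\Gamma$ be the union of their boundaries, and put $\tau(z)=\min\{1,\operatorname{dist}(z,\Gamma)\}$. Convexity gives
$$\operatorname{vol}\{z\in3B:\tau(z)\le r\}\lessapprox r,\qquad r>0. \tag{7}$$
Summing over dyadic values of $r$, we obtain
$$\int_{3B}\frac{dz}{\max(\tau(z),\varepsilon)}\lessapprox1. \tag{8}$$

For dyadic $r\le1$, define the layer $D_r=\{z\in B:r\le\tau(z)<2r\}$. By (7) and a packing argument, $D_r$ is covered by $\lessapprox r^{1-k}$ balls of radius $r/2$ centred in $D_r$.

The open ball of radius $\tau(z)$ about $z$ misses $\Gamma$. If $z\notin\Omega$, then $h\le e\varepsilon^2$ on this ball. If $z\in\Omega$, the ball lies in $\Omega$ and $U$ varies by at most one on it. For $z\in D_r\cap\Omega$, convexity and the divergence theorem then give
$$\sup_{|y-z|\le3r/4}|\nabla U(y)|\le4/r,\qquad\int_{|y-z|\le3r/4}\Delta U(y)\,dy\lesssim r^{k-2}. \tag{9}$$

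All these statements remain true if $\Gamma$ also includes the corresponding boundaries for a second such density.

### B.4 Proof of Theorem 3

Translate $X$ so that $EX=P^\top v$ and $S=PX$. Take $j=1$. We may assume $d>k$, since otherwise no coordinate is light.

Write $x=P^\top z+x'$ with $x'\in\ker P$, and $f=e^{-V(z,x')}$. Let $h=e^{-U}$ be the density of $S$, let $E_z$ denote expectation given $S=z$, and put $b(z)=E_zF-EF$. Below, $\partial_1$ is the derivative in $z_1$.

The main step is the pointwise bound
$$h(z)|\partial_1b(z)|\lesssim L\Big(\frac1{\tau(z)}+\sqrt{\partial_1^2U(z)}\Big),\qquad z\in\Omega\setminus\Gamma. \tag{10}$$

*Step 1: the conditional laws.* For a unit vector $u\in\ker P$, (F2) bounds the density of $(S,u\cdot X)$ at $(z,t)$ by $Ce^{-c|t|}$. Since $h\ge\varepsilon^2$ on $\Omega$, it follows that $E_z(u\cdot X)^2\lesssim L^2$ there. The conditional law therefore has $\kappa\lesssim L$.

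If $i$ is light, the component of $e_i$ in $\ker P$ has norm at least $2^{-1/2}$. The same density bound shows that $X_i$ has conditional density at most $C/h(z)$. Hence $\sigma_i\gtrsim h(z)$, and (4) holds for the conditional law with $H\lesssim1/h(z)$.

*Step 2: the conditional mean of $x'$.* The function $s(t)=\log(1+e^t)$ is log-concave, being the integral of the logistic distribution function. By (F1), so are the functions
$$A_\pm(z)=h(z)\,E_zs(\pm u\cdot X/L).$$
Step 1, Jensen's inequality and $s(t)\le1+|t|$ give $c\le A_\pm/h\le C$ on $\Omega$.

The concave functions $\log A_\pm$ and $\log h$ thus have bounded oscillation on the ball of radius $\tau(z)$ about $z$. Their gradients at $z$ are $O(1/\tau(z))$, and so are those of $A_\pm/h$. Since $s(t)-s(-t)=t$ and $u$ is arbitrary,
$$|\partial_1E_zx'|\lesssim L/\tau(z). \tag{11}$$

*Step 3: moving the conditional law.* We use a local form of Prékopa's theorem, in the manner of Brascamp and Lieb (1976) and Ball et al. (2003). Put $\xi=\partial_1V-E_z\partial_1V$. Differentiation under the integral gives
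$$\partial_1^2U=E_z\partial_1^2V-E_z\xi^2,\qquad\partial_1E_zx'=-E_z[x'\xi],$$
$$\partial_1b=\sum_{i\ \rm light}P_{1i}E_z\psi_i'(X_i)-E_z[F\xi]. \tag{12}$$
By Lemma 9 with $G=1$, and because $\sum_iP_{1i}^2=1$, the sum in (12) is $O(H)$.

For the rest of this step, $\nabla$ and $\mathcal L$ act in $x'$ and norms refer to $E_z$. Joint convexity of $V$ gives, for $\varphi\in C_c^\infty(\ker P)$,
$$\partial_1^2V+2\nabla\partial_1V\cdot\nabla\varphi+\nabla\varphi^\top\nabla^2V\,\nabla\varphi\ge0.$$
Taking $E_z$ and using (F6), we find
$$\|\nabla^2\varphi\|_2^2\le\partial_1^2U+\|\xi-\mathcal L\varphi\|_2^2.$$

Choose $\varphi_m$ with $\mathcal L\varphi_m\to\xi$ in $L_2$. Then
$$\limsup_m\|\nabla^2\varphi_m\|_2^2\le\partial_1^2U,\qquad E_z\nabla\varphi_m=-E_z[x'\mathcal L\varphi_m]\to\partial_1E_zx'.$$
The Poincaré inequality gives $\|\nabla\varphi_m\|_2\le|E_z\nabla\varphi_m|+\kappa\|\nabla^2\varphi_m\|_2$. Passing to the limit in (4) yields
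$$|E_z[F\xi]|\lesssim H\Big(|\partial_1E_zx'|+\kappa\sqrt{\partial_1^2U}\Big).$$
Together with Step 1, (11) and (12), this proves (10).

*Step 4: integration over the layers.* The covariance to be bounded is $\int\partial_1\chi\,hb$. Covering by cubes of $\mathcal Q$ and using (6) and (7) gives
$$\int_{B\cap\{\tau\le r\}}h|b|\lessapprox r,\qquad r\ge\varepsilon. \tag{13}$$
Also $\int_{B\setminus\Omega}h\lessapprox\varepsilon^2$, so (5) and Cauchy–Schwarz give $\int_{B\setminus\Omega}h|b|\lessapprox\varepsilon$.

Let $\zeta=\mathbb I_\Omega\min\{1,(\tau/\varepsilon-1)_+\}$. This function is $1/\varepsilon$-Lipschitz, and it equals one on $\Omega\cap\{\tau\ge2\varepsilon\}$. The last two bounds show that $\int|\partial_1\chi|(1-\zeta)h|b|\lessapprox1$. For the remaining part, integration by parts gives
$$\Big|\int\partial_1\chi\,\zeta hb\Big|\le\int_B|\nabla\zeta|\,h|b|+\int_B\zeta|\nabla U|\,h|b|+\int_B\zeta h|\partial_1b|.$$

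The first integral is $\lessapprox1$ by (13). For the second, (9) and (13) give a contribution $\lessapprox1$ from each of the $O(L)$ layers that meet $\{\zeta>0\}$.

For the third, use (10). The term $1/\tau$ is handled by (8). By (9) and Cauchy–Schwarz, the integral of $\sqrt{\partial_1^2U}$ over a covering ball of $D_r\cap\Omega$ is $O(r^{k-1})$. There are $\lessapprox r^{1-k}$ such balls in each layer. The third integral is therefore also $\lessapprox1$. ∎

### B.5 Proofs of Lemmas 2 and 4

The function $\rho_i$ integrates to zero on every bin. Hence $\rho_i=\Psi_i'$ almost everywhere, for a Lipschitz function with $|\Psi_i|\le\delta^2/8$. Integration by parts against the density of $X_i$, whose total variation is bounded by (F2), proves Lemma 2.

For Lemma 4, let $S$ be as in Theorem 3 and put
$$N_j=\sum_iP_{ji}\big(\rho_i(X_i)-E\rho_i(X_i)\big),\qquad j=1,\dots,k.$$
Then $P(Y-EY)+v=S+N$, and the summands of $N_j/\delta$ are bounded by $|P_{ji}|$. Since $M_\chi\le1$ outside $2B$, the bounds (1), (5) and (6) give
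$$E|\chi(S+N)-\chi(S)-\nabla\chi(S)\cdot N|\le E[M_\chi(S)|N|^2]\lessapprox\delta^2/\varepsilon\le\delta.$$

By Theorem 3, the light coordinates contribute $\lessapprox\delta$ to each $E[\partial_j\chi(S)N_j]$.

Let $i$ be heavy. Project $X$ onto the span of $e_i$ and the rows of $P$, which has dimension at most $k+1$. Integrate by parts there in the direction $e_i$. By (F2) and (1),
$$|E[\partial_j\chi(S)\Psi_i'(X_i)]|\lesssim\delta^2\Big(\int\|\nabla^2\chi\|_{\rm op}+\sup|\nabla\chi|\Big)\lesssim\delta^2/\varepsilon,$$
where we used $\|\nabla^2\chi\|_{\rm op}\le2M_\chi$. By Lemma 2, the centring term $E\rho_i(X_i)$ also contributes $O(\delta^2/\varepsilon)$. There are at most $2k$ heavy coordinates, so the proof is complete. ∎

### B.6 Proofs of Lemma 5 and Theorem 1

Build the layers of Section B.3 from the level sets of both $g$ and $h$. Let $D_r'=D_r\cap[-T+1,T-1]^k$ for dyadic $r\in[16\varepsilon,1]$. By (7) and the choice of $T$, both densities have mass $\lessapprox\varepsilon$ outside the union of these sets.

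Fix a smooth even probability density $K$ supported in the unit ball, and write $K_w=w^{-k}K(\cdot/w)$. For each $r$, set $w=\sqrt{\varepsilon r}$, so that $\varepsilon\le w\le r/4$, and define
$$\chi_r=K_w*\big(\mathbb I_{D_r'}\operatorname{sign}(K_w*(h-g))\big).$$

Consider a covering ball of $D_r$ centred in the set $\Omega$ of $h$. Taylor's formula, (9) and $\|\nabla^2h\|_{\rm op}\lesssim\Delta U+|\nabla U|^2$ bound the integral of $|K_w*h-h|$ over this ball by $Cw^2r^{k-2}=C\varepsilon r^{k-1}$. On the other covering balls the integrand is $O(\varepsilon^2)$. Thus $\int_{D_r}|K_w*h-h|\lessapprox\varepsilon$, and likewise for $g$. Since $\int\chi_r(h-g)=\int_{D_r'}|K_w*(h-g)|$, we get
$$\|h-g\|_1\le\sum_r\int\chi_r(h-g)+CL^C\varepsilon. \tag{14}$$

Each $\chi_r$ is supported in $B$, with $|\chi_r|\le1$, $|\nabla\chi_r|\lesssim1/\varepsilon$ and $M_{\chi_r}\lesssim1/(\varepsilon r)$. If $\tau(z)\ge8r$, the support of $\chi_r$ is at distance at least $\tau(z)/2$ from $z$, so $M_{\chi_r}(z)\le4/\tau(z)^2$. In all cases,
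$$M_{\chi_r}(z)\lesssim\frac1{\varepsilon\max(\tau(z),\varepsilon)}.$$
The right side varies by a bounded factor on each cube of $\mathcal Q$. By (8), $(CL^C)^{-1}\sum_r\chi_r$ belongs to $\mathcal T_\varepsilon$ for a suitable $C$. With (14), this proves Lemma 5.

For Theorem 1, we may assume $\delta\le1/32$ and take $\varepsilon=\delta$. The vector $Y$ has the same law under $f$ and $g$. Lemma 4 therefore gives $|\int\chi(f_P^\circ-g_P^\circ)|\lessapprox\delta$ for all $\chi\in\mathcal T_\varepsilon$. Both centred densities lie in $\mathcal F_k^\circ$, so Lemma 5 gives the first assertion. The second follows from Lemma 2 and (F2). ∎

### B.7 Proof of Theorem 6

Assume $\varepsilon\le1/32$, since the claim is otherwise trivial.

We first check that $\log|\mathcal T|\lessapprox\varepsilon^{-k/2}$; compare Kur et al. (2019). Associate with $h\in\mathcal F_k^\circ$ the convex set
$$\{(z,t):z\in B,\ 2\log\varepsilon\le t\le\log h(z)\}.$$
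It lies in a ball of radius $CL$ in $\mathbb R^{k+1}$. The convex subsets of such a ball have Hausdorff $\varepsilon$-entropy $O((L/\varepsilon)^{k/2})$ (Bronshtein, 1976). If two of the associated sets are within Hausdorff distance $2\varepsilon$, their symmetric difference has volume $\lessapprox\varepsilon$, and the densities are at $L_1$ distance $\lessapprox\varepsilon$. Reducing $\varepsilon$ by a power of $L$ in this argument gives the stated bound.

Let $R=\sup_{P\in\mathcal P_0}|P(\bar Y-EY)|$. By (5), $\operatorname{Cov}Y\le CI$. Hence $ER^2\lesssim1/n$ for a single projection, and $ER^2\lesssim d/n$ for all projections. In both cases $ER\lesssim\varepsilon$.

Let $Z$ be the supremum, over $P\in\mathcal P_0$, $|v|\le1$ and $\chi\in\mathcal T$, of the absolute difference between the empirical and true means of $\chi(P(Y-EY)+v)$. Discretize $v$ at scale $\varepsilon^2$. When $\mathcal P_0=\mathcal P$, also discretize $P$ at operator-norm scale $\varepsilon^2/\sqrt d$, using at most $(3\sqrt d/\varepsilon^2)^{kd}$ points. Since $E|Y-EY|\lesssim\sqrt d$, this changes $EZ$ by $O(\varepsilon)$. Hoeffding's inequality for the $n$ independent observations, a union bound and (2) now give $EZ\lessapprox\varepsilon$.

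Let $f^\circ$ be the density of $X-EX$. Lemma 4 and (F2) show that
$$D(f^\circ)\le Z+CR+CL^C\delta$$
when $R\le1$. The inequality also holds when $R>1$, because $D\le2$. Thus $ED(f^\circ)\lessapprox\varepsilon$.

For $P\in\mathcal P_0$, approximate $f_P^\circ$ and $\widehat g_P$ by members of $\mathcal N$, and use the test function chosen for that pair. Lemma 5 gives, uniformly in $P$,
$$\|f_P^\circ-\widehat g_P\|_1\lessapprox\varepsilon+D(f^\circ)+D(\widehat g)\le2\varepsilon+2D(f^\circ).$$
This proves the first assertion. The second follows from (F2) and the bound $|P(\bar Y-EX)|\le R+C\delta^2\alpha(P)$. ∎

### B.8 Proof of Theorem 7

It suffices to obtain each term separately. The two sampling terms hold even with complete data, by standard arguments (Tsybakov, 2009).

*The term $n^{-2/(k+4)}$.* Put $w=n^{-1/(k+4)}$. Add to the standard Gaussian density on $\mathbb R^k$ order $w^{-k}$ disjoint bumps $\pm cw^2\omega((z-z_l)/w)$ in the unit cube. Here $\omega\ne0$ is smooth and supported in $(0,1)^k$, with vanishing moments up to order two. For small $c$, all these densities are isotropic and log-concave.

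One sign change has squared Hellinger distance $O(c^2/n)$ and $L_1$ distance of order $w^{k+2}$. Assouad's lemma gives risk $\gtrsim w^2$. For any $P$, extend these densities to $\mathbb R^d$ by an independent standard Gaussian on $\ker P$.

*The term $\sqrt{d/n}$.* For bounded $d$, the preceding term dominates. Otherwise take $e^{cd}$ unit vectors $u$ with pairwise inner products at most $1/2$ in absolute value. Consider the laws $N(0,I+\lambda uu^\top)$ with $\lambda=c\min(1,\sqrt{d/n})$. Their Kullback–Leibler divergences are $O(\lambda^2)$. For any two of them, the variances along some direction differ by at least $3\lambda/4$, so the corresponding projections are at $L_1$ distance $\gtrsim\lambda$. Fano's lemma gives the claim.

*The term $\delta$.* Put $\eta=\delta/2$. Translate each coordinate so that $(0,\eta)$ lies in one bin. Define
$$p_0(x)=Z^{-1}\mathbb I_{[-\sqrt{12},\,\eta(1-1/e)]}(x),\qquad p_1(x)=Z^{-1}e^{-x_+/\eta}\,\mathbb I_{[-\sqrt{12},\,\eta]}(x),$$
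where $Z=\sqrt{12}+\eta(1-1/e)$. These densities are log-concave, have the same bin probabilities, and have variance $1+O(\delta)$. Their $L_1$ distance has order $\delta$, and their means differ by
$$\Delta=\eta^2Z^{-1}\{1-2/e-(1-1/e)^2/2\}\asymp\delta^2.$$
By (F2), their distance after centring still has order $\delta$.

The $d$-fold products of $p_0$ and $p_1$ belong to $\mathcal F_d$ and have the same table. Taking $e_1$ as the first row of $P$ gives the term $\delta$ for both losses.

*The term $\delta^2\sqrt d$.* Use the same pair of products. Let $m=\min(d,\lfloor\delta^{-4}\rfloor)$, and let the first component of $PX$ be $m^{-1/2}\sum_{i\le m}X_i$.

For $|t|\le1$, the characteristic functions of $p_0$ and $p_1$ satisfy
$$\phi_1(t)-\phi_0(t)=\mathrm it\Delta+O(t^2\delta^3),\qquad\phi_0(t)=1+O(|t|),\qquad|\phi_0(t)|\ge e^{-Ct^2}.$$
Therefore
$$\phi_1(m^{-1/2})^m=\phi_0(m^{-1/2})^m\exp\{\mathrm i\Delta\sqrt m+O(\delta^2)\}.$$
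Since $\Delta\sqrt m\le1$, the two uncentred densities are at $L_1$ distance at least $c\delta^2\sqrt m-C\delta^2$. The term $\delta$, already obtained, absorbs the subtracted quantity. ∎

### B.9 Proof of Theorem 8

Write $d=2m$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and let $E$ refer to $\gamma$.

Fix a nonzero smooth function $\omega$, compactly supported in $(0,1)$, with $\omega(1-t)=-\omega(t)$ and $\omega\ge0$ on $(1/2,1)$. On each bin $I\subset[-1,1]$, let $\psi$ be $\omega$ composed with the distribution function of a standard Gaussian conditioned on $I$. Set $\psi=0$ elsewhere.

Then $\psi$ is odd, smooth and bounded, with $|\psi''|\lesssim\delta^{-2}$. Given its bin, $\psi(X_i)$ has a symmetric law. Pairing the conditional quantiles $t$ and $1-t$ shows that $E[X_i\psi(X_i)]\asymp\delta$.

Put
$$S_1=m^{-1/2}\sum_{i\le m}x_i,\qquad S_2=m^{-1/2}\sum_{i>m}x_i,\qquad F=m^{-1/2}\sum_{i>m}\psi(x_i).$$
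With $W(t)=1/(1+e^{-t})$, use the skewing device of Azzalini (1985) to define
$$f_\pm=2\gamma\,W(S_1\pm F).$$
The functions $S_1\pm F$ are odd and $W(t)+W(-t)=1$. Hence $f_\pm$ are densities with second moment matrix $I$.

The function $-\log W$ is convex and 1-Lipschitz. Thus $\nabla^2(-\log f_\pm)\ge(1-C\delta^{-2}m^{-1/2})I\ge0$, and both densities are log-concave. Given the first $m$ coordinates and the bins of the others, $F$ is symmetric under $\gamma$. Hence $f_+$ and $f_-$ have the same cell probabilities.

Under either density, $S_1$ has mean $a=2EW'(S_1+F)\in[c,1/2]$. Put $W_0(t)=EW(S_1+t)$, so that $W_0(-t)=1-W_0(t)$. The mean of $S_2$ under $f_\pm$ is then $\pm\beta$, where $\beta=2\sqrt m\,E[X_dW_0(F)]$. Expanding about $F_0=F-m^{-1/2}\psi(X_d)$, which is independent of $X_d$, gives
$$\beta=2E[X_d\psi(X_d)]\,EW_0'(F_0)+O(m^{-1/2})\asymp\delta.$$
By exchangeability within the two blocks, each mean vector has squared norm $a^2+\beta^2\le1/2$. Therefore $f_\pm\in\mathcal F_d$.

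The normalized sum $(S_1+S_2)/\sqrt2$ has variance $1-(a\pm\beta)^2/2$ under $f_\pm$. These variances differ by $2a\beta\asymp\delta$. Its centred densities $h_\pm$ have Gaussian tails, because $f_\pm\le2\gamma$. Truncating the second moments at $|t|^2=C\log(1/\delta)$ gives
$$\delta\lesssim\log(1/\delta)\,\|h_+-h_-\|_1+\delta^2,$$
which proves the lower bound.

Finally, let $\gamma_1$ be the standard normal density. The density of $S_1+S_2$ under $f_\pm$ is
$$t\mapsto2E[\gamma_1(t-S_2)\,W(t-S_2\pm F)].$$
All derivatives of $\gamma_1$ and $W$ are bounded, so each derivative of $h_\pm$ is bounded uniformly in $d$ and $\delta$. ∎
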